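# Complete conservation laws of curvature-corrected learning in deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent and its fractional versions conserve the Gram differences between adjacent layers of a deep linear network. Practical second-order methods use block-diagonal, damped curvature, to which this law does not apply. We determine all conserved quantities for every fractional power, every damping, and every division of the layers into consecutive blocks. The result holds at any depth, for networks whose hidden layers have a common width of at least two, not exceeding the input and output dimensions. The Gram differences inside each block are the only laws, with two exceptions: undamped natural gradient also conserves volume ratios between blocks, and two-layer networks have one trace law. In particular, a layerwise correction that is fractional or damped has no conservation law at depth three or more.

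## 1. Introduction

Gradient flow on a deep linear network conserves the matrices

$$c_i=w_iw_i^\intercal-w_{i+1}^\intercal w_{i+1}$$

(Arora et al., 2018; Du et al., 2018). Huh (2020, Theorem 1) extended this law to natural gradient descent (NGD) and its fractional versions $\sqrt[q]{\text{NGD}}$. His theorem uses the full curvature matrix, whereas methods such as K-FAC keep only diagonal blocks and add damping (Martens & Grosse, 2015). For layerwise blocks and aligned singular vectors, Huh found substitute laws: each singular mode conserves $\sigma_i/\sigma_k$ if $q=1$, and $\sigma_i^{2-2/q}-\sigma_k^{2-2/q}$ if $q>1$. Which of these survive without alignment, and can other laws take their place?

Complete lists of laws are known for gradient flow. Marcotte et al. (2023) reduced the problem to the rank of a Lie algebra and solved the two-layer case. They later treated non-Euclidean metrics and derived laws for natural gradient flow (Marcotte et al., 2024). Yi & You (2026) proved that the $c_i$ are complete at every depth, provided the hidden widths are at least two and the input and output are not both scalar. Their result also settles correction by the full curvature matrix, which leaves the span of the gradient directions unchanged. Block-diagonal correction changes that span. Its map dynamics has been studied by Bernacchia et al. (2018) and, for balanced and aligned weights with damping, by Sabanayagam & Lucey (2026). To our knowledge its conservation laws have not been classified.

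**Our contribution**

1. We list all conservation laws for every exponent, damping and consecutive block structure (Theorem 1). The case of one block is the known one. The classification for two or more blocks is new.
2. We find what remains of the aligned laws. For undamped $q=1$, their product over modes survives at every depth. For $q>1$, their sum survives at depth two, and nothing survives at greater depth.
3. We show that at depth three or more, layerwise $\sqrt{\text{NGD}}$ can carry perfectly balanced weights to arbitrarily unbalanced ones (Corollary 4).

We use the Lie algebra framework of Marcotte et al. (2023). As in Yi & You (2026), we test the rank at multiples of the identity and then pass from generic points to all regular points.

## 2. Setup and notations

Consider a linear network of depth $d\ge2$ whose hidden layers have width $n\ge2$. The input and output dimensions are at least $n$. Let $\mathcal W$ be the set of weights for which every $w_k$ has rank $n$. Write

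$$P_k=w_k\cdots w_1,\qquad \bar P_k=w_d\cdots w_{k+1},\qquad \bar w=P_d .$$

As in Huh (2020), the inputs are whitened. The loss is then $\frac12\|\Delta\|^2$ with $\Delta=\bar w-\bar w_*$, and the gradient of layer $k$ is $J_k\Delta=\bar P_k^\intercal\Delta P_{k-1}^\intercal$.

**Update rules** Divide the layers into consecutive blocks $\mathcal I_1,\dots,\mathcal I_m$ of lengths $\ell_1,\dots,\ell_m$. Block $j$ has Jacobian $\boldsymbol J_j=(J_k)_{k\in\mathcal I_j}$ and Gauss–Newton matrix $\boldsymbol H_j=\boldsymbol J_j\boldsymbol J_j^\intercal$. For $1\le q<\infty$ and $\epsilon\ge0$, set

$$\alpha=1/q,\qquad\beta=1-\alpha,\qquad f(x)=(x+\epsilon)^{-\alpha},$$

with the pseudo-inverse convention $f(0)=0$ when $\epsilon=0$. The update is

$$(\dot w_k)_{k\in\mathcal I_j}=-\eta f(\boldsymbol H_j)\boldsymbol J_j\Delta=-\eta\,\boldsymbol J_jf(\boldsymbol J_j^\intercal\boldsymbol J_j)\Delta. \tag{1}$$

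For $\epsilon=0$, the case $m=1$ is $\sqrt[q]{\text{NGD}}$ and the case $m=d$ is its layerwise version $\sqrt[q]{\text{NGD}}$-d. Changes of basis in the input, hidden and output spaces act transitively on $\mathcal W$ and preserve the rank of $\boldsymbol J_j$. This rank is therefore constant, and eq (1) is analytic on $\mathcal W$.

**Conserved quantities and the Lie span** A *conserved quantity* is a continuous function on an open subset of $\mathcal W$ that is constant along every trajectory segment in that subset, for every target $\bar w_*$.

The *Lie span* $L(\boldsymbol w)$ is spanned by the values at $\boldsymbol w$ of the fields (1), over all targets, and of their iterated Lie brackets. It does not change if the fields are replaced by another family such that each family consists of analytic combinations of the other. In particular, we may treat $\Delta$ as a constant matrix. We use two standard facts.

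* **(F1)** The *orbit* of a point is the set reached by following finitely many of the fields, forward or backward in time. For analytic fields it is the maximal connected integral manifold of $L$ through the point, and the flows preserve $L$ (Nagano, 1966; Sussmann, 1973).
* **(F2)** If an analytic family of vectors on a connected domain has rank at least $r$ at one point, this holds off the zero set of a nonzero analytic function.

## 3. Parameter dynamics

We first describe square networks, to which the general case will be reduced.

**Layer velocities** Let $X_\Lambda$ be the field (1) with $-\eta\Delta=\bar w\Lambda$, for a constant matrix $\Lambda$. These fields also generate $L$. Define

$$Y_k=P_k^{-1}\dot P_k-P_{k-1}^{-1}\dot P_{k-1}=\bar w^{-1}J_k^\intercal\dot w_k,$$

$$G_k=P_{k-1}^{-1}w_k^\intercal w_kP_{k-1}=P_k^{-1}w_kw_k^\intercal P_k .$$

Since $G_1\cdots G_k=P_k^\intercal P_k$, we have

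$$K_k\Lambda\equiv\bar w^{-1}J_k^\intercal J_k(\bar w\Lambda)=G_{k+1}\cdots G_d\,\Lambda\,G_1\cdots G_{k-1}.$$

With $\mathcal K_j=\sum_{k\in\mathcal I_j}K_k$, the field $X_\Lambda$ is

$$Y_k=K_kf(\mathcal K_j)\Lambda\qquad(k\in\mathcal I_j). \tag{2}$$

**Scalar points** A *scalar point* has $w_k=\sqrt{z_k}\,I$ with $z_k>0$. There $\mathcal K_j$ is multiplication by $\kappa_j=Z\rho_j$, where $Z=\prod_kz_k$ and $\rho_j=\sum_{k\in\mathcal I_j}z_k^{-1}$.

Conjugating all layers by one element of $O(n)$ fixes this point and permutes the fields $X_\Lambda$. The scalar, traceless symmetric and skew matrices are pairwise inequivalent, absolutely irreducible representations of $O(n)$. Hence, in the coordinates $(Y_k)$,

$$L=(\mathbb RI\otimes U_0)\oplus(\mathrm{Sym}_0\otimes U_1)\oplus(\mathrm{Skew}\otimes U_2),\qquad U_0,U_1,U_2\subseteq\mathbb R^d .$$

The rotations $P_k\mapsto O_kP_k$, $1\le k\le d$, preserve every $X_\Lambda$, so the flows preserve their generators $\dot P_k=\Omega_kP_k$. Such a generator has $Y_k=\Omega_k-\Omega_{k-1}$ at every scalar point, with $\Omega_0=0$. It follows that $U_2$ is the same at all scalar points of one orbit. Taking $\Lambda$ skew in eq (2), and writing $j(k)$ for the block of layer $k$, we get

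$$\big(f(\kappa_{j(k)})/z_k\big)_{k=1}^d\in U_2\quad\text{for every scalar point $z$ of the orbit.} \tag{3}$$

### 3.1. Conservation laws of block-diagonal dynamics

Let $\operatorname{vol}w_k$ be the product of the $n$ singular values of $w_k$, and let $v_j=\sum_{k\in\mathcal I_j}\log\operatorname{vol}w_k$.

**Theorem 1.** *The dynamics (1) conserves:*

* *(a) $c_i$, whenever layers $i$ and $i+1$ are in the same block;*
* *(b) $v_1-v_j$ for $2\le j\le m$, if $q=1$ and $\epsilon=0$;*
* *(c) $\operatorname{Tr}F(w_1w_1^\intercal)-\operatorname{Tr}F(w_2^\intercal w_2)$ with $F'=f$, if $d=m=2$.*

*When (b) and (c) both apply, they are the same law and are counted once. Let $N_0\in\{0,1,m-1\}$ be the number of laws in (b) and (c). The resulting list $\Phi$ of*

$$N=(d-m)\,n(n+1)/2+N_0$$

*scalar functions has independent differentials throughout $\mathcal W$, and $L=\ker d\Phi$ almost everywhere. Near every point of $\mathcal W$, every conserved quantity is a function of $\Phi$.*

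*Table 1. Number of independent conserved quantities.*

| Update rule | $d=2$ | $d\ge3$ |
|---|---|---|
| Full curvature matrix, any $q,\epsilon$ | $n(n+1)/2$ | $(d-1)n(n+1)/2$ |
| Layerwise, $q=1$ and $\epsilon=0$ | $1$ | $d-1$ |
| Layerwise, $q>1$ or $\epsilon>0$ | $1$ | $0$ |

The main work is the following statement about square networks, proved in Sections 4–6 and the supplement.

**Proposition 2.** *For every $q$, $\epsilon$ and block structure, some scalar point satisfies*

$$\dim U_0\ge m-N_0,\qquad\dim U_1\ge m,\qquad U_2=\mathbb R^d. \tag{4}$$

*Proof of Theorem 1.* **Conservation.** The update of block $j$ lies in the range of $\boldsymbol J_j$. Every vector in this range satisfies $\dot w_iw_i^\intercal=w_{i+1}^\intercal\dot w_{i+1}$ inside the block, which gives (a).

Since $\bar w^+=w_1^+\cdots w_d^+$, the gradient of $\log\operatorname{vol}w_k$ is $w_k^{+\intercal}=J_k\bar w^{+\intercal}$. The matrix $\bar w^{+\intercal}$ has the same row and column spaces as $\bar w$, so it lies in the range of $\boldsymbol J_j^\intercal$. In case (b), $\boldsymbol J_j^\intercal f(\boldsymbol H_j)\boldsymbol J_j$ is the orthogonal projection onto that range. Thus $\dot v_j=-\eta\operatorname{Tr}[\bar w^+\Delta]$ for every $j$.

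In case (c), both traces have derivative $-2\eta\operatorname{Tr}[f(w_1w_1^\intercal)f(w_2^\intercal w_2)w_2^\intercal\Delta w_1^\intercal]$.

**Independence.** Suppose that $\sum_i\operatorname{Tr}[S_ic_i]$, summed inside one block with symmetric $S_i$, has zero gradient. The first layer of the block gives $S_iw_i=0$, so $S_i=0$. The remaining $S_i$ vanish in turn. The gradient of $v_j$ is a nonzero vector in the range of $\boldsymbol J_j$, so it is orthogonal to the gradients of (a). The gradient of (c) is nonzero.

**Rank.** Conservation gives $L\subseteq\ker d\Phi$. For square networks, eq (4) gives

$$\dim L\ge m-N_0+m\big(\tfrac{n(n+1)}2-1\big)+d\,\tfrac{n(n-1)}2=dn^2-N,$$

so $L=\ker d\Phi$ at that point.

For larger input or output dimensions, pad $w_1$ with zero columns and $w_d$ with zero rows. Displacements supported in the upper left $n\times n$ corner reproduce the square dynamics. Those in the upper right corner move only the added columns of $w_1$, in any direction. Those in the lower left corner do the same for the added rows of $w_d$. Again $L=\ker d\Phi$.

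Orthogonal changes of basis preserve the family (1) and permute the components of $\mathcal W$ transitively. By (F2), $L=\ker d\Phi$ off the zero set of a nonzero analytic function $\psi$ on each component.

**Completeness.** Around any point, take a small relatively compact box in analytic coordinates $(\Phi,\xi)$. For a dense set of values of $\Phi$, the function $\psi$ is not identically zero on the corresponding slice. The part of such a slice where $\psi\ne0$ is dense. It is relatively compact and semianalytic, so it has finitely many components (Bierstone & Milman, 1988).

By (F1), a conserved quantity is constant on each component. By continuity it takes finitely many values on the connected slice, so it is constant there. Continuity extends this to every slice. □

## 4. Gram dynamics

From now on the network is square. By (F2), the three conditions in eq (4) may be checked at different scalar points.

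The damping also allows a reduction. Eq (2) is analytic in $\epsilon$ at $0$, and multiplying the weights by $\lambda$ and the damping by $\lambda^{2d-2}$ preserves the spaces $U_i$. Therefore **a lower bound on $\dim U_i$ obtained for one $\epsilon\ge0$ holds at some scalar point for every $\epsilon>0$.**

**Reduced system** Fix a scalar point $o$ with values $z_k$. On its orbit, $G_k-G_{k+1}=P_k^{-1}c_kP_k=(z_k-z_{k+1})I$ inside each block. Hence $G_k=z_kI+E_j$ for all $k\in\mathcal I_j$, with one matrix $E_j$ per block.

Let $T_j=P_k^\intercal P_k$ for the last layer $k$ of block $j$, and let $T_0=I$. Then

$$T_{j-1}^{-1}T_j=p_j(E_j),\qquad p_j(s)=\prod_{k\in\mathcal I_j}(s+z_k).$$

The spectrum of $E_j$ lies to the right of all roots of $p_j$, where $p_j$ has an analytic inverse. So the $T_j$ determine all $G_k$ and obey the closed system

$$\dot T_j=T_j\omega_j+\omega_j^\intercal T_j,\qquad\omega_j=\sum_{l\le j}\mathcal K_lf(\mathcal K_l)\Lambda. \tag{5}$$

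We use this system on positive definite tuples near scalar ones, and keep the name $X_\Lambda$ for its fields. Its Lie span $\bar L$ is an equivariant image of $L$. Lower bounds for the scalar and traceless parts of $\bar L$ therefore give the same bounds for $U_0$ and $U_1$.

For $l<j$ and $\Gamma=T_l^{-1}T_j$, eq (5) gives $\dot\Gamma=\Gamma\omega_j-\omega_l\Gamma+T_l^{-1}(\omega_j-\omega_l)^\intercal T_j$. Since $\Gamma^\intercal=T_l\Gamma T_l^{-1}$, every analytic $\phi$ satisfies

$$\tfrac{d}{dt}\operatorname{Tr}\phi(\Gamma)=2\operatorname{Tr}[\Gamma\phi'(\Gamma)(\omega_j-\omega_l)]. \tag{6}$$

**Expansion at a scalar point** Use symmetric matrices $x_j$ as coordinates, with $T_j=T_j(o)\exp(x_{\le j})$. Subscripts such as $\le j$ denote sums. Put

$$a_j=x_{<j},\quad b_j=x_{>j},\quad R_j=\sum_{k\in\mathcal I_j}G_k^{-1},\quad\pi_j=\rho_j^{-2}\sum_{k\in\mathcal I_j}z_k^{-2},\quad\mu_j=\frac{1-\pi_j}2 .$$

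Fix a nonzero skew matrix $\Omega$. For symmetric $u,u'$, write

$$u\wedge u'=\operatorname{Tr}(u[u',\Omega])=2\operatorname{Tr}(uu'\Omega).$$

This is a nonzero alternating form on $\mathrm{Sym}_0$. Section S.I.1 derives the expansions

$$\mathcal K_j\Lambda=\kappa_j\big(\Lambda+(b_j+\mu_jx_j)\Lambda+\Lambda(a_j+\mu_jx_j)\big)+O(x^2), \tag{7}$$

$$2\operatorname{Tr}[R_j^{-\beta}\mathcal K_j^\beta\Omega]=-\alpha\beta Z^\beta\big(a_j\wedge b_j+(1-\mu_j)(a_j\wedge x_j+x_j\wedge b_j)\big)+O(x^3), \tag{8}$$

$$\operatorname{Tr}[\mathcal K_j^{-1}\Omega]=\kappa_j^{-1}\big(a_j\wedge b_j+\mu_j\,a_j\wedge x_j+\tfrac12x_j\wedge b_j\big)+O(x^3). \tag{9}$$

We also need one algebraic observation. Suppose that $\sum_j(A_j\,a_j\wedge b_j+B_j\,a_j\wedge x_j+C_j\,x_j\wedge b_j)$ vanishes for all traceless $x$. The coefficients of $x_j\wedge x_{j+1}$ and $x_{j-1}\wedge x_{j+1}$ then give

$$C_j+B_{j+1}=0\quad(j<m),\qquad A_j=B_j+C_j\quad(1<j<m). \tag{10}$$

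## 5. Effect of fractional correction

Let $q>1$. By Section 4 we may take $\epsilon=0$. Set $y_j=\rho_j^\beta$, $u_j=x_j/y_j$, and

$$\tau_j(s)=\int_0^s(p_j'/p_j)^\alpha,\qquad\Psi_j=\operatorname{Tr}\tau_j(E_j).$$

The first-order variation of $E_j$ is $x_j/\rho_j$, so that of $\tau_j(E_j)$ is $u_j$. If $\Lambda$ and all $T_j$ are diagonal, eq (5) reads $R_j\dot E_j=2(T_mR_j)^\beta\Lambda$, that is,

$$\tfrac d{dt}\tau_j(E_j)=2T_m^\beta\Lambda\qquad\text{for all }j. \tag{11}$$

For layerwise blocks, the differences of these equations are Huh's aligned laws.

### 5.1. Traceless directions

The reduced field $X_\Omega$ vanishes at $o$. By eq (5) and (7), its linearization is

$$\dot x_{\le j}=Z^\beta\sum_{l\le j}y_l\,[x_{\le j}+\beta(b_l-a_l),\Omega].$$

Subtracting consecutive equations gives

$$\dot u_j=Z^\beta[(Mu)_j+\beta x_{\le m},\Omega],\qquad(Mu)_j=(\alpha-\beta)\sum_{l<j}y_lu_l+(y_{<j}+\alpha y_j)u_j. \tag{12}$$

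**Lemma 3.** *For any positive $y_1,\dots,y_m$, the only $M$-invariant subspace of $\mathbb R^m$ containing $\mathbf 1=(1,\dots,1)$ is $\mathbb R^m$.*

*Proof.* Such a subspace contains $r(\zeta)=(\zeta-M)^{-1}\mathbf 1$ for all large $\zeta$. Put $\lambda_j=y_{<j}+\alpha y_j$. The first row of $(\zeta-M)r=\mathbf 1$ and the differences of consecutive rows give

$$r_1=\frac1{\zeta-\lambda_1},\qquad r_{j+1}=\frac{\zeta-y_{<j}-\beta y_j}{\zeta-\lambda_{j+1}}\,r_j .$$

For $l<j$, both $\lambda_l$ and $y_{<l}+\beta y_l$ are smaller than $\lambda_j$. So $r_j$ has a pole at $\lambda_j$, while $r_1,\dots,r_{j-1}$ do not. The functions $r_j$ are linearly independent, and the vectors $r(\zeta)$ span $\mathbb R^m$. □

Write the traceless part of $\bar L$ as $\mathrm{Sym}_0\otimes V$ in the coordinates $u$. By eq (11), $\mathbf 1\in V$. Taking brackets with $X_\Omega$ shows that $\bar L$ is invariant under the linear map (12). The term $\beta x_{\le m}$ contributes only a multiple of $\mathbf 1$, so $V$ is $M$-invariant.

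By Lemma 3, **$\bar L$ contains all traceless directions at every scalar point.** In particular, $\dim U_1\ge m$.

### 5.2. Scalar directions

If $d=m=2$, the required bound $\dim U_0\ge1$ is supplied by $X_I$. In all other cases we show that $\bar L$ is the whole tangent space at $o$. When $m=2$ and $d\ge3$, we choose $o$ with $\pi_1\ne\pi_2$, which is possible because one block has at least two layers. When $m\ne2$, the point $o$ is arbitrary.

**A function that vanishes on the orbit** Suppose that $\bar L$ is not the whole tangent space. By Section 5.1, it is annihilated by some $\sum_j\nu_jd\Psi_j$ with $\nu\ne0$. Eq (11) gives $\sum_j\nu_j=0$.

Choose a smooth function $h$ that has this differential at $o$ and vanishes on the local integral manifold through $o$. By averaging, we may take $h$ to be $O(n)$-invariant.

Let $X_*$ be the invariant field obtained from eq (5) with $\Lambda=\frac12T_m^{-\beta}$. It is tangent to the orbits and transverse to the level set of $\Psi_1$ at $o$. Keep $h$ on that level set and extend it to be constant along $X_*$. This leaves $dh(o)$ unchanged.

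The trajectory $o(t)$ of $X_*$ consists of the scalar points $z_k+s_{j(k)}(t)$, where $\tau_j(s_j(t))=t$. It exists for all $t\ge0$. The extended $h$ is invariant and vanishes on the local integral manifold through each $o(t)$. Below, $x,u,y,\mu,\pi,Z$ and $M$ refer to $o(t)$, while $E_j,\tau_j,\Psi_j$ remain as defined at $o$.

**Its Taylor coefficients are constant** On diagonal points, eq (11) shows that $X_*$ is a translation in the coordinates $\tau_j(E_j)$. An invariant linear or quadratic form on tuples of symmetric matrices is determined by its values on diagonal tuples. Hence $\tilde h=h-\sum_j\nu_j\Psi_j$ has a critical point at every $o(t)$. Its quadratic part on traceless directions is

$$\tfrac12\sum_{j,l}Q_{jl}\operatorname{Tr}[u_ju_l],$$

where the symmetric matrix $Q$ **does not depend on $t$**.

Every function $X_\Lambda h$ vanishes on the integral manifold, whose tangent space contains all traceless directions. First take $\Lambda$ and $u$ traceless and diagonal. By eq (11), the linear part of $X_\Lambda h$ is $2Z^\beta\sum_{j,l}Q_{jl}\operatorname{Tr}[u_j\Lambda]$. Therefore $Q\mathbf 1=0$.

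Next take $\Lambda=\Omega$. By eq (6), $X_\Omega\Psi_j$ is the left side of eq (8). So $X_\Omega h$ has no constant or linear term at $o(t)$, and its quadratic part must vanish on the tangent space of the integral manifold. With eq (12) and $Q\mathbf 1=0$, this says that for all traceless $u$,

$$\sum_{j,l}Q_{jl}\,u_j\wedge(Mu)_l=\alpha\beta\sum_j\nu_j\big(a_j\wedge b_j+(1-\mu_j)(a_j\wedge x_j+x_j\wedge b_j)\big). \tag{13}$$

**The two sides decay at different rates** As $t\to\infty$, we have $\rho_j\sim\ell_j/s_j$ and $t\sim\ell_j^\alpha s_j^\beta/\beta$. Hence $y_j\sim\ell_j/(\beta t)$.

For fixed $u$, the left side of eq (13) is linear in $y$ and the right side is quadratic in $y$. Multiplying by $\beta t$ and taking the limit gives

$$QM_\infty=M_\infty^\intercal Q,$$

where $M_\infty$ is the matrix $M$ with $y_j=\ell_j$. So $\ker Q$ is $M_\infty$-invariant and contains $\mathbf 1$. Lemma 3 gives $Q=0$.

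The right side of eq (13) therefore vanishes, in particular at $t=0$. Eq (10) gives

$$\pi_j\nu_j=0\quad(1<j<m),\qquad(1+\pi_j)\nu_j+(1+\pi_{j+1})\nu_{j+1}=0\quad(j<m).$$

For $m\ge3$ this forces $\nu=0$. For $m=2$ it does so because $\nu_1+\nu_2=0$ and $\pi_1\ne\pi_2$. For $m=1$, the relation $\sum_j\nu_j=0$ already does. This contradiction proves $\dim U_0\ge m$.

### 5.3. Skew directions

Choose the $z_k$ distinct within each block, and suppose first that $\dim U_0\ge m$.

Brackets of bounded length span a finite-dimensional $O(n)$-invariant space of fields. Their averages over $O(n)$ therefore belong to the Lie algebra. These averages are tangent to the set of scalar points and span $\mathbb RI\otimes U_0$ at $o$. They preserve the laws (a), so their flows reach all scalar points $z_k+s_{j(k)}$ with $s\in\mathbb R^m$ small.

If $\nu\perp U_2$, eq (3) now gives

$$\sum_j\Big(\frac{p_j(s_j)}{p_j'(s_j)}\Big)^{\alpha}\sum_{k\in\mathcal I_j}\frac{\nu_k}{z_k+s_j}=0 .$$

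By analyticity this holds for all $s_j\ge0$. The $j$th term is $O(s_j^{-\beta})$ as $s_j\to\infty$, so each term vanishes separately. The poles $-z_k$ are distinct, and hence $\nu=0$.

If $d=m=2$, take $z_1\ne z_2$. Along $o(t)$, the values $z_1^\beta$ and $z_2^\beta$ grow at the same rate. The vectors $(z_1^{-\beta},z_2^{-\beta})$ from eq (3) therefore span $\mathbb R^2$.

This proves Proposition 2 for $q>1$.

### 5.4. Loss of weight balance

**Corollary 4.** *Consider undamped layerwise $\sqrt[q]{\text{NGD}}$ on a square network, with $q>1$ and $d\ge3$. Any network of the form $w_k=\sigma_kO_k$, with $\sigma_k>0$ and $O_k\in SO(n)$, can be carried exactly to any other such network by training on a finite sequence of targets.*

*Proof.* For $m=d\ge3$, Sections 5.1–5.3 place no restriction on the scalar point. By rotation symmetry, $L$ is the whole tangent space at every network of the stated form. These networks form a connected set, so they lie in one open orbit.

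Training toward a target $-r\Delta_0$ for time $t/r$ converges, as $r\to\infty$, to the flow with constant displacement $\Delta_0$ for time $t$. Both signs of $\Delta_0$ are available. The points reachable in forward time are therefore dense in the orbit.

Krener (1974) showed that the forward reachable set from a point with full Lie span has nonempty interior. Applied to the reversed fields, this gives an open subset of the orbit from which the desired endpoint can be reached. This open set meets the dense one. □

For example, $(I,\dots,I)$ can be trained into $(\sigma I,\sigma^{-1}I,I,\dots,I)$ for any $\sigma>0$.

## 6. Effect of inverse correction and damping

Let $q=1$, and first let $\epsilon=0$. The field $X_I$ gives $\dim U_0\ge1=m-N_0$.

**Motion between blocks** Eq (2) gives $\sum_{k\in\mathcal I_j}Y_k=\Lambda$. At the last layer of block $j$ we thus have $\dot P_k=jP_k\Lambda$.

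Since $[\mathfrak{sl}_n,\mathfrak{sl}_n]=\mathfrak{sl}_n$, these left-invariant fields generate $(j^r\Lambda)_{j=1}^m$ for every traceless $\Lambda$ and every $r\ge1$. By the Vandermonde determinant they generate $\mathfrak{sl}_n^m$. So summation over blocks maps both $U_1$ and $U_2$ onto $\mathbb R^m$.

**Rotations within blocks** Take the $z_k$ distinct within each block, so that $p_j$ has nonzero critical values. Shifting all $z_k$ of a block by a common amount changes $p_j(0)$ but not those values. We may therefore assume that the polynomials $p_j/p_j(0)$ have pairwise disjoint sets of critical values.

The trajectory of $X_I$ consists of scalar points $z_k+s_{j(k)}$ at which all $p_j(s_j)/p_j(0)$ have a common value $\zeta$. If $\nu\perp U_2$, eq (3) gives

$$\sum_jg_j(s_j)=0,\qquad g_j(s)=\frac{p_j(s)}{p_j'(s)}\sum_{k\in\mathcal I_j}\frac{\nu_k}{s+z_k}.$$

Each $g_j$ is rational and bounded at infinity. If it is not constant, it has a pole at a critical point of $p_j$.

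Move $s_j$ toward that pole along a complex path on which $\zeta$ avoids the critical values of the other blocks. The other $s_l$ continue analytically and end at finite, noncritical points. Then $g_j$ diverges while the other terms stay bounded, which is impossible.

So every $g_j$ is constant. Since $g_j(-z_k)=\nu_k$, the vector $\nu$ is constant on blocks. The previous paragraph on motion between blocks then gives $\nu=0$. This proves Proposition 2 for $\epsilon=0$.

**Damping** The bounds on $U_1$ and $U_2$ carry over to $\epsilon>0$ by Section 4. If $m=1$ or $d=2$, the bound $\dim U_0\ge1$ suffices. In all other cases, Section S.I.2 shows that $\dim U_0\ge m$ for small $\epsilon>0$. This completes the proof of Proposition 2. □

## 7. Discussion

**Block structure** Each boundary between blocks removes the $n(n+1)/2$ laws of one matrix $c_i$. Undamped NGD recovers one scalar law per boundary. Fractional or damped rules recover none unless $d=2$.

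**Weight balance** Under layerwise $\sqrt{\text{NGD}}$, a two-layer network conserves the difference of the nuclear norms of its layers. At greater depth, the balance that Huh (2020) observed for this rule cannot come from an exact law valid for all targets. It may still hold approximately in a given run, for example while the singular vectors stay nearly aligned.

**Scope** Theorem 1 concerns continuous time, whitened inputs, and quantities conserved for all targets. The condition $n\ge2$ is necessary, since a scalar chain keeps all the aligned laws. We have not classified block-diagonal rules for unequal hidden widths, or for hidden layers wider than the input or output.

# Supplemental Materials

## S.I.1. Expansions: eq (7)–(9) in Section 4

We drop the block index $j$ where no confusion can arise. To first order, $T_{j-1}^{-1}T_j=p(0)(I+x)$. So $E=x/\rho$ and $G_k=z_k(I+\gamma_kx)$, where $\gamma_k=1/(z_k\rho)$. Within the block,

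$$\sum_k\gamma_k=1,\qquad\sum_k\gamma_k^2=\pi,\qquad\sum_{i<k}\gamma_i\gamma_k=\mu .$$

Substituting into $\mathcal K$ gives eq (7). Substituting into $R$ gives $R=\rho(I-\pi x)+O(x^2)$.

Put $r=-\log(R/\rho)$, $\mathcal A=\log(\mathcal K/\kappa)$, $\hat a=a+\mu x$ and $\hat b=b+\mu x$. To first order, $r=\pi x$ and $\mathcal A\Lambda=\hat b\Lambda+\Lambda\hat a$. Up to terms of third order,

$$\chi(t)\equiv\operatorname{Tr}[e^{tr}\,e^{t\mathcal A}\Omega]=t\chi_1+t^2\chi_2,$$

where $\chi_1=\operatorname{Tr}[r\Omega]+\operatorname{Tr}[\mathcal A\Omega]$ and

$$2\chi_2=\hat a\wedge\pi x+\pi x\wedge\hat b+\hat a\wedge\hat b=a\wedge b+(1-\mu)(a\wedge x+x\wedge b).$$

The $G_k$ of one block commute, so

$$\sum_{k\in\mathcal I_j}G_1\cdots G_{k-1}R^{-1}G_{k+1}\cdots G_d=T_m .$$

Hence $\chi(1)=Z^{-1}\operatorname{Tr}[T_m\Omega]=0$ exactly. It follows that $\chi_1=-\chi_2$ and $\chi(\beta)=-\alpha\beta\chi_2$ to second order. This is eq (8).

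Since $r$ is a function of $T_{j-1}^{-1}T_j$, the matrix $T_{j-1}r$ is symmetric. Therefore $\operatorname{Tr}[e^ar\Omega]=0$, which gives $\operatorname{Tr}[r\Omega]=-\frac12\hat a\wedge\pi x$ to second order. To the same order,

$$\kappa\operatorname{Tr}[\mathcal K^{-1}\Omega]=-\operatorname{Tr}[\mathcal A\Omega]+\tfrac12\hat a\wedge\hat b=\chi_2+\operatorname{Tr}[r\Omega]+\tfrac12\hat a\wedge\hat b=\hat a\wedge\hat b+\tfrac\pi2\,x\wedge b .$$

This is eq (9).

## S.I.2. Damping removes the volume laws: Section 6

Let $q=1$, $m\ge2$ and $d\ge3$. We work in the reduced system and write its fields as $X_\Lambda^\epsilon$. Choose $o$ with $z_k$ constant on each block. Then $\pi_j=1/\ell_j$, and $G_k=(T_{j-1}^{-1}T_j)^{\pi_j}$ for $k\in\mathcal I_j$.

Let $\Sigma$ be the level set of the differences $v_1-v_j$ through $o$. It contains all points with traceless $x$. By Section 6, the undamped fields have Lie span $T\Sigma$ near $o$. Two of them are

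$$X_I^0:\ \dot T_j=2jT_j,\qquad X_\Omega^0:\ \dot x_{\le j}=j[x_{\le j},\Omega],\quad\dot x_j=[a_j+jx_j,\Omega].$$

These two fields commute. For a function $\theta(\Lambda)$ on the reduced space that depends linearly on $\Lambda$, define

$$D\theta=X_I^0\,\theta(\Omega)-X_\Omega^0\,\theta(I).$$

**Lemma 5.** *Let $h_2,\dots,h_m$ be analytic in the point and in $\epsilon$, with $h_j=v_1-v_j$ at $\epsilon=0$. Suppose that*

$$X_\Lambda^\epsilon h_j=\epsilon^{r_j}\big(\vartheta_j(\Lambda)+O(\epsilon)\big)$$

*for integers $r_j\ge1$. If the germs of $D\vartheta_2,\dots,D\vartheta_m$ on $\Sigma$ at $o$ are linearly independent, then $\bar L$ is the whole tangent space at $o$ for all small $\epsilon>0$.*

*Proof.* Use coordinates along $\Sigma$ together with $\zeta_j=(h_j-h_j(o))/\epsilon^{r_j}$. In these coordinates the fields extend analytically to $\epsilon=0$. Their limits are $X_\Lambda^0+\sum_j\vartheta_j(\Lambda)\partial_{\zeta_j}$ on $\Sigma\times\mathbb R^{m-1}$, with coefficients independent of $\zeta$. The Lie span of the limits projects onto $T\Sigma$.

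The bracket of the limits for $I$ and $\Omega$ is $\sum_j(D\vartheta_j)\partial_{\zeta_j}$. Further brackets differentiate these coefficients along the fields $X_\Lambda^0$. If $\sum_j\nu_jd\zeta_j$ annihilates all of them at $o$, then the analytic function $\sum_j\nu_jD\vartheta_j$ vanishes to infinite order on $\Sigma$, so $\nu=0$.

The limit system thus has full Lie span. A nonzero minor stays nonzero for small $\epsilon$. □

**First order in the damping** Put $\theta_j(\Lambda)=\operatorname{Tr}[\mathcal K_j^{-1}\Lambda]$. Since $v_j=\frac12\log\det(T_{j-1}^{-1}T_j)$, eq (6) gives

$$X_\Lambda^\epsilon v_j=\operatorname{Tr}\Lambda-\epsilon\operatorname{Tr}[(\mathcal K_j+\epsilon)^{-1}\Lambda].$$

So $h_j=v_1-v_j$ has $r_j=1$ and $\vartheta_j=\theta_j-\theta_1$.

By homogeneity, $X_I^0\theta_j=-2(m-\pi_j)\theta_j$. On diagonal points,

$$\kappa_j\theta_j(I)=\operatorname{Tr}e^{-\xi},\qquad\xi=x_{\le m}-\pi_jx_j .$$

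By invariance, the quadratic part of $\kappa_j\theta_j(I)$ is $\frac12\operatorname{Tr}\xi^2$ for all traceless $x$. Its derivative along $X_\Omega^0$ is

$$\big(a_j+(1-\pi_j)x_j+b_j\big)\wedge\big((m-\pi_j)a_j+(m-j\pi_j)x_j+mb_j\big).$$

Combining this with eq (9), we obtain

$$\kappa_jD\theta_j=(\pi_j-2m)\,a_j\wedge b_j+(j\pi_j-m)\,a_j\wedge x_j+\big((m+1-j)\pi_j-m\big)\,x_j\wedge b_j+O(x^3).$$

A linear relation among the $D\vartheta_j$ has the form $\sum_{j=1}^m\nu_jD\theta_j=0$ with $\sum_j\nu_j=0$. We apply eq (10).

* If $m=2$, it gives $\nu_1(1-\pi_1)/\rho_1+\nu_2(1-\pi_2)/\rho_2=0$. Since $d\ge3$, we can choose $o$ so that the two coefficients differ. Then $\nu=0$.
* If $m\ge3$, it gives $m\pi_j\nu_j=0$ for $1<j<m$, and then $\nu_1(1-\pi_1)=\nu_m(1-\pi_m)=0$. So $\nu=0$ unless $\ell_1=\ell_m=1$.

Lemma 5 settles every case except $m\ge3$ with $\ell_1=\ell_m=1$. In that case the same argument still shows that $D\vartheta_2,\dots,D\vartheta_{m-1}$ are independent.

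**Second order in the damping** In the remaining case, choose $z_1\ne z_d$. Put $\Gamma_+=T_1^{-1}T_m$ and $\Gamma_-=T_{m-1}$, so that $\mathcal K_1\Lambda=\Gamma_+\Lambda$ and $\mathcal K_m\Lambda=\Lambda\Gamma_-$. Replace $h_m$ by

$$h_m=v_1-v_m-\frac{\log\det(I+\epsilon\Gamma_+^{-1})-\log\det(I+\epsilon\Gamma_-^{-1})}{2(m-1)} .$$

Apply eq (6) with $\omega_j-\omega_{j-1}=\Lambda-\epsilon(\mathcal K_j+\epsilon)^{-1}\Lambda$. The terms with one resolvent cancel, as do the two terms containing both $(\Gamma_++\epsilon)^{-1}$ and $(\Gamma_-+\epsilon)^{-1}$. What remains is

$$X_\Lambda^\epsilon h_m=-\frac{\epsilon^2}{m-1}\sum_{1<j<m}\operatorname{Tr}\Big[\big((\Gamma_++\epsilon)^{-1}-(\Gamma_-+\epsilon)^{-1}\big)(\mathcal K_j+\epsilon)^{-1}\Lambda\Big].$$

Thus $r_m=2$ and

$$\vartheta_m=-\frac1{m-1}\sum_{1<j<m}(\theta_j^+-\theta_j^-),\qquad\theta_j^\pm(\Lambda)=\operatorname{Tr}[\Gamma_\pm^{-1}\mathcal K_j^{-1}\Lambda].$$

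By homogeneity, $X_I^0\theta_j^\pm=-2\delta_j\theta_j^\pm$, where $\delta_j=2m-1-\pi_j$.

We evaluate $D\theta_j^\pm$ where $x_1=a$ and $x_m=b$ are traceless and all other $x_l$ vanish. Put $\kappa_+=\kappa_1$, $\kappa_-=\kappa_m$ and $S=e^{-a}e^{a+b}$. At these points,

$$\Gamma_+=\kappa_+S,\qquad\Gamma_-=\kappa_-e^a,\qquad\mathcal K_j\Lambda=\kappa_jS\Lambda e^a .$$

For $r=1,2$, the matrix $e^aS^{-r}$ is symmetric and equals $I+a-rb$ to first order. Hence, to second order,

$$\kappa_+\kappa_j\theta_j^+(\Omega)=\operatorname{Tr}[e^{-2a}(e^aS^{-2})\Omega]=2\,a\wedge b,$$

$$\kappa_-\kappa_j\theta_j^-(\Omega)=\operatorname{Tr}[e^{-3a}(e^aS^{-1})\Omega]=\tfrac32\,a\wedge b .$$

As before, the quadratic part of $\kappa_\pm\kappa_j\theta_j^\pm(I)$ for general traceless $x$ is $\frac12\operatorname{Tr}\xi_\pm^2$, where

$$\xi_+=2x_{\le m}-x_1-\pi_jx_j,\qquad\xi_-=2x_{\le m}-x_m-\pi_jx_j .$$

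At the chosen points, the derivatives of these quadratic parts along $X_\Omega^0$ are $(a+2b)\wedge(\delta_ja+2mb)$ and $(2a+b)\wedge(\delta_ja+mb)$, respectively. For both signs we get

$$\kappa_\pm\kappa_jD\theta_j^\pm=-2(\delta_j+m)\,a\wedge b+O(x^3).$$

Since $\kappa_+\ne\kappa_-$, the germ $D\vartheta_m$ is nonzero.

Finally, $D$ commutes with $X_I^0$. So $D\vartheta_m$ is a sum of eigenfunctions of $X_I^0$ with eigenvalues $-2\delta_j<-2m$. The other $D\vartheta_j$ are sums of eigenfunctions with eigenvalues $-2(m-\pi_l)>-2m$. Hence $D\vartheta_m$ is independent of them, and Lemma 5 gives $\dim U_0\ge m$. □
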